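# A Matrix Square-Root Law for Energy-Constrained Scheduling in Satellite-Terrestrial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A satellite that offloads tasks to ground stations (GSs) with time-averaged energy budgets must trade latency against the backlog of the virtual queues that enforce those budgets. The guarantees of Gao *et al.* give total backlog $O(1/\delta)$ at long-run excess latency $\delta$. This article determines how far that bound can be improved, including its dependence on the network. Assume i.i.d. states, a slack satellite budget, binding GS budgets, and a dual function whose negative Hessian $K$ at the optimum is positive definite with nonnegative row sums. For each fixed network and $\delta\to0$, the least total backlog is then of order $\Psi/\sqrt\delta$, where $\Psi$ comes from an explicit convex program. The constants depend only on the maximum number of tasks per slot and on the probability of an empty slot, which must be positive. In particular, they do not depend on the number of GSs or on the visibility pattern. In symmetric networks, $\Psi$ is proportional to $\operatorname{tr}K^{-1/2}$. The lower bound holds for every causal scheduler, whatever its offline history. The upper bound is attained by a scheduler that learns the statistics online.

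**Index Terms**—Satellite-terrestrial networks, virtual queues, latency-backlog tradeoff, lower bounds, obstacle problem.

## 1 Introduction

Low Earth orbit satellites send observation tasks to whichever GSs are in view. A GS can shorten a task by raising its CPU frequency, but it must respect a long-term energy budget. Gao *et al.* [1] proposed the scheme TRDBL for this setting. It keeps one virtual queue per budget, whose backlog measures how far consumption has run ahead of that budget. For a parameter $V$, they bound the long-run regret by $O(1/V)$ and the total backlog by $O(V)$.

Offline history reduces the learning terms in their regret bound, but it leaves this tradeoff unchanged. The square-root law of Berry and Gallager [2] suggests that backlog $\delta^{-1/2}$ is the right order at excess latency $\delta$. That law does not say how the coefficient depends on the network. A designer who adds GSs, or changes which ones are visible together, needs this coefficient.

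Three difficulties stand in the way. *First*, rerouting couples the queues, so separate bounds for each GS lose factors that grow with the network. *Second*, quadratic Lyapunov functions naturally give lower bounds on second moments, whereas backlog is a first moment. *Third*, an empty virtual queue wastes budget, so a good scheduler must keep all queues away from zero at once.

One obstacle problem, posed for a square root of $K$, resolves all three. The results below hold under assumptions (A1)–(A3) of Section 3.

- **Characterization:** A convex program in $K$ and the second moments of energy use defines a number $\Psi$.
- **Lower Bound:** Every causal scheduler needs backlog at least $(\rho/12-o(1))\Psi/\sqrt\delta$ as $\delta\to0$. Here $\rho$ is the probability of an empty slot.
- **Algorithm Design:** Changing the prices in TRDBL gives backlog at most $1250\,n_{\max}\Psi/\sqrt\delta$ for all small $\delta$. Here $n_{\max}$ bounds the number of tasks per slot. A learning version has the same long-run guarantees.
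- **Effect of Visibility:** In an explicit family of symmetric networks, a two-dimensional torus is as good as a complete visibility graph up to constants. A long ring loses a logarithmic factor.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes the scheduler, Section 5 states the theorems, Section 6 works out examples, and Section 7 concludes. The proofs of the lemmas and theorems are in the appendices.

## 2 Related Work

**Works on Square-Root Laws:** Berry and Gallager [2] proved the $\Omega(\delta^{-1/2})$ bound for one fading link. Neely [3] extended it to multiuser downlinks and achieved $O(\delta^{-1/2}\log(1/\delta))$. Huang and Neely [4] obtained $O(\delta^{-1/2}\log^2(1/\delta))$ for general networks with smooth duals, by shifting the queues of the drift-plus-penalty method [5]. Learning that shift online was studied in [6]. For a single priced queue, Kim and Randhawa [7] found the optimal scaling without logarithmic loss.

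**Works on Balancing over Graphs:** Bansal and Feldheim [8] and Okechukwu [9] bound the load gap when each job can go to either end of a random edge. Kanoria [10] bounds matching distances in dynamic spatial matching. These works capture geometry, but they do not address the cost of frequency scaling.

**Sources of the Method:** The obstacle problem used here is a linear complementarity problem whose monotonicity is classical [11]. It also describes the divisible sandpile [12]. Lemma 3(iii) is a form of Hopf's maximal inequality [13]. As I recall it, [14] uses an obstacle problem for the square root of the Laplacian to prove a dimension-free weak-type inequality. The lower bound borrows that idea.

**Novelty of This Work:** The exponent $1/2$ is not new. To my knowledge, what is new is a pair of bounds on mean backlog that match uniformly in the size and structure of the network. Table 1 gives a comparison. Its first three rows concern other models.

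**TABLE 1. Backlog at excess cost $\delta$**

| | Queues | Lower bound | Upper bound |
|---|---|---|---|
| [2] | one | $\Omega(\delta^{-1/2})$ | $\delta^{-1/2-o(1)}$ |
| [3] | many | $\Omega(\delta^{-1/2})$ | $O(\delta^{-1/2}\log(1/\delta))$ |
| [4] | many | – | $O(\delta^{-1/2}\log^2(1/\delta))$ |
| [1] | many | – | $O(1/\delta)$ |
| This work | many | $(\rho/12-o(1))\Psi\delta^{-1/2}$ | $1250\,n_{\max}\Psi\delta^{-1/2}$ |

## 3 System Model

### 3.1 Basic Model

The model is that of [1], with GSs $\mathcal M=\{1,\dots,M\}$. In slot $t$ the satellite observes a state $\xi(t)$. It consists of a nonempty accessible set $\mathcal M(t)$, a number $N(t)\le n_{\max}$ of tasks, their sizes $S_n\le s_{\max}$, and their cycle requirements $L_{n,m}\le l_{\max}$ per bit. Put $\rho=\Pr\{N(t)=0\}$.

The unit transmission latency $W_m(t)$ is bounded and has mean $w_m$. It is revealed after GS $m$ is used. Offline samples of it may also be available.

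### 3.2 Decision Variables

An action $a$ sends each task $n$ to some $m_n\in\mathcal M(t)$ at a frequency $F_n\in[f_{\min},f_{\max}]$, where $f_{\min}>0$. Its mean latency and its energy vector $e(a)$ are

$$\ell(a)=\sum_nS_n\Big(w_{m_n}+\frac{L_{n,m_n}}{F_n}\Big),\qquad e_m(a)=\sum_{n:\,m_n=m}\kappa_mL_{n,m}S_nF_n^2 .$$

Both are continuous on the compact action set and uniformly bounded. A *causal* scheduler may use the current state, the past, the offline samples, and private randomness.

### 3.3 Performance Metrics

GS $m$ has budget $\gamma_m>0$ and a virtual queue

$$Q_m(t+1)=[Q_m(t)-\gamma_m]^++e_m(t),\qquad Q_m(0)=0 .$$

The long-run latency and the total backlog are

$$\bar\ell=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\ell(t),\qquad B=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,|Q(t)|_1 .$$

Since increments are bounded, $B<\infty$ implies that every time-averaged budget is met [5].

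### 3.4 Problem Formulation

For $\lambda\in\mathbb R^M$, define the concave dual function

$$g(\lambda)=\mathbb E\min_a\{\ell(a)+\lambda^\top(e(a)-\gamma)\}. \tag{1}$$

The assumptions are as follows.

- **(A1)** The states are i.i.d., and so are the latency vectors. These two sequences and the offline samples are mutually independent. The satellite's budget is at least its largest possible consumption in a slot, so its queue is bounded and is omitted.
- **(A2)** There are $\lambda^*>0$ and a symmetric $K\succ0$ such that
$$g(\lambda^*+\mu)=g^*-\tfrac12\mu^\top K\mu+o(|\mu|^2). \tag{2}$$
- **(A3)** $K\mathbf 1\ge0$.

Vector inequalities are entrywise, and $|\cdot|$ is the Euclidean norm. Assumption (A3) says that, to first order, raising all energy prices equally raises no GS's consumption. Remark 4 shows that it can always be arranged by a change of energy units.

Lemma 1 below shows that $g^*$ is the optimal latency. The quantity to be determined is

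$$B^*(\delta)=\inf\{B:\ \text{causal schedulers with }\bar\ell\le g^*+\delta\}.$$

Schedulers in this infimum may know all distributions.

## 4 Algorithm Design

### 4.1 Problem Reformulation

**Lemma 1.** *Under (A1) and (A2):*

(i) *$K_{ij}\le0$ for $i\ne j$.*

(ii) *For almost every state, all minimizers in (1) at $\lambda^*$ have the same energy vector $e^*$, and $\mathbb Ee^*=\gamma$.*

(iii) *The least long-run latency under the time-averaged budgets is $g^*$.*

Put $s_m=\mathbb E(e_m^*)^2>0$ and define

$$G=\arg\min_{X\succ0}\Big\{\operatorname{tr}(K^{-1}X^{-1})+\frac12\sum_ms_mX_{mm}^2\Big\},\qquad \Psi=\Big(\sum_ms_mG_{mm}\Big)^{3/2}. \tag{3}$$

**TABLE 2. Key notations**

| Notation | Description |
|---|---|
| $p_m$, $P$ | $s_mG_{mm}$, and the matrix $\operatorname{diag}(p)$ |
| $p(\mathcal S)$, $\Pi$ | $\sum_{m\in\mathcal S}p_m$, and $p(\mathcal M)=\Psi^{2/3}$ |
| $A$ | $G^{-1}$ |
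| $G^{\mathcal S}$ | inverse of the principal block $A_{\mathcal S\mathcal S}$, padded with zeros |
| $\lVert y\rVert^2$ | $\sum_my_m^2/p_m$ |
| $\mathbf 1_{\mathcal S}$, $\mathbf 1_i$ | indicator vectors of $\mathcal S$ and $\{i\}$ |

**Lemma 2.** *Under (A1)–(A3), the minimizer $G$ exists and is unique. It is characterized by $GKG=P^{-1}$. Moreover, $A_{ij}\le0$ for $i\ne j$, and $A\mathbf 1\ge0$.*

The identity $GKG=P^{-1}$ is the Riccati equation of a linear-quadratic regulator. It makes $A$ a weighted square root of $K$, and it gives

$$(Gy)^\top K(Gy)=\|y\|^2. \tag{4}$$

The obstacle problem is

$$\Phi(z)=\max_{v\ge0}\{v^\top z-\tfrac12v^\top Av\},\qquad z\in\mathbb R^M. \tag{5}$$

Let $v(z)$ be its unique maximizer and $\mathcal S(z)$ the support of $v(z)$. The function $\Phi$ is nonnegative, nondecreasing and convex, with gradient $v$.

**Lemma 3.** *Under (A1)–(A3):*

(i) *$z\le Av(z)\le z^+$. Also, $Av(z)=z$ on $\mathcal S(z)$ and $Av(z)\le0$ off $\mathcal S(z)$.*

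(ii) *If $z\le z'$, then $v(z)\le v(z')$.*

(iii) *If $\mathcal S\supseteq\mathcal S(z)$, then $\mathbf 1_{\mathcal S}^\top Av(z)\ge0$. In particular, $\sum_{m\in\mathcal S(z)}z_m\ge0$.*

(iv) *If $\mathcal S\supseteq\mathcal S(z)\cup\mathcal S(z+d)$, then*
$$\Phi(z+d)\le\Phi(z)+v(z)^\top d+\tfrac12d^\top G^{\mathcal S}d .$$

Lemmas 1–3 are proved in Appendix A.

### 4.2 Online Control Procedure

The scheduler has one large real parameter $R$. Put $\epsilon=R^{-4}$ and $\theta=1000\,n_{\max}$, and define

$$\varphi(x)=\int_{R^{-3}}^1\Phi(\tau p-x)\frac{d\tau}{\tau^3}+\frac12x^\top Gx+\frac R2\sum_m\frac{([x_m-Rp_m]^+)^2}{p_m}. \tag{6}$$

**Algorithm 1** Obstacle-Price Scheduling (OPS), in each slot $t$

1. Set $x=\epsilon Q(t)-p/R$.
2. Set the price vector $\nu=\lambda^*+\theta\epsilon\nabla\varphi(x)$.
3. Take an action that minimizes $\ell(a)+\nu^\top e(a)$.
4. Update the virtual queues.

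*Remark 1:* Step 3 is the task-by-task rule of TRDBL with $Q_m/V$ replaced by $\nu_m$. A GS with a nonpositive price runs at $f_{\max}$. The first term of (6) keeps the queues away from zero, and the second keeps them small. The third acts only at very large backlogs.

### 4.3 Online Learning Procedure

The variant OPS-L knows neither $w$ nor the law of the states. It acts arbitrarily for $t<3$. In slot $t\ge3$, it explores with probability $t^{-1/2}$ by sending all tasks, at frequency $f_{\min}$, to one uniformly chosen accessible GS. Otherwise it runs Algorithm 1 with the following estimates.

- $\hat w_m$ is the mean of the offline and exploration samples of GS $m$, or zero if there are none.
- $\hat g$ is (1) computed from $\hat w$ and the empirical law of past states.
- $\hat\lambda$ maximizes $\hat g$ over $|\lambda|\le\log t$.
- With $b=t^{-1/20}$,
$$\hat K_{ij}=-b^{-2}\big[\hat g(\hat\lambda+b\mathbf 1_i+b\mathbf 1_j)-\hat g(\hat\lambda+b\mathbf 1_i)-\hat g(\hat\lambda+b\mathbf 1_j)+\hat g(\hat\lambda)\big].$$
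- $\hat s_m$ is the average of $e_m^2$ over past states, evaluated at minimizers for $(\hat w,\hat\lambda)$.

If $\hat K\not\succ0$ or some $\hat s_m=0$, it takes any action.

### 4.4 Computational Complexity of OPS

Program (3) is solved once. By Lemma 3(ii), the supports of $v(\tau p-x)$ increase with $\tau$. This path therefore has at most $M+1$ linear pieces, each given by a linear system. So Step 2 takes polynomially many arithmetic operations in $M$. Step 3 takes $O(n_{\max}M)$.

## 5 Performance Analysis

### 5.1 Lower Bound

**Theorem 1.** *Under (A1)–(A3),*
$$\liminf_{\delta\downarrow0}\sqrt\delta\,B^*(\delta)\ge\frac\rho{12}\,\Psi .$$

See Appendix B for the proof.

*Remark 2:* The bound applies to schedulers that know $w$ exactly. No amount of offline history can overcome it.

### 5.2 Matching Upper Bound

**Theorem 2.** *Under (A1)–(A3), there is an instance-dependent $R_0$ such that, for all $R\ge R_0$, OPS satisfies*
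$$\bar\ell-g^*\le\tfrac14\theta^2\epsilon^2\Pi,\qquad B\le\frac{5\Pi}{2\epsilon}. \tag{7}$$
*Consequently, $\sqrt\delta\,B^*(\delta)\le1250\,n_{\max}\Psi$ for all sufficiently small $\delta$.*

**Theorem 3.** *Under (A1)–(A3), OPS-L also satisfies (7) for every $R\ge R_0$, with any fixed amount of offline history, including none.*

See Appendices C and D for the proofs.

*Remark 3:* Lemma 2 gives $\Psi$ in closed form in two cases. If $K$ is diagonal, then $\Psi=\big(\sum_m(s_m^2/K_{mm})^{1/3}\big)^{3/2}$. If all $s_m$ equal $s$ and $K^{-1/2}$ has constant diagonal, then $G$ is a multiple of $K^{-1/2}$ and

$$\Psi=s\sqrt M\,\operatorname{tr}K^{-1/2}. \tag{8}$$

*Remark 4:* Suppose only (A1) and (A2) hold. Take any $h>0$ with $Kh\ge0$; by Lemma 1(i), $h=K^{-1}\mathbf 1$ is one choice. Multiplying $\kappa_m$ and $\gamma_m$ by $h_m$ replaces $K$ by $\operatorname{diag}(h)K\operatorname{diag}(h)$, which satisfies (A3). The theorems then characterize the weighted backlog $\sum_mh_mQ_m$. They determine the unweighted backlog within a further factor $\max h/\min h$.

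*Remark 5:* A binding satellite budget can be included at an instance-dependent cost. Suppose (A2) holds in dimension $M+1$ with matrix $\bar K$, and the GS block satisfies (A3). Let $K_0$ be $\bar K$ with the satellite-GS entries set to zero. Then $\alpha K_0\preceq\bar K\preceq2K_0$ for some $\alpha>0$. Beyond Lemma 1, Appendix B uses only the lower half of (2), and Appendix C uses only the upper half. So Theorem 1 holds with $2K_0$ in place of $K$. Theorem 2 holds with $\alpha K_0$ in place of $K$ and $n_{\max}+1$ in place of $n_{\max}$.

## 6 Analytical Examples

### 6.1 Settings

Take a vertex-transitive graph on $\mathcal M$ with at least one edge, and let $\mathcal L$ be its normalized Laplacian. In each slot, a uniformly random edge $\{i,j\}$ is accessible. Independently, one task of unit size arrives with probability $1/2$. Its cycle requirements at $i$ and $j$ are $1+Y$ and $1-Y$, where $Y$ is uniform on $[-\eta,\eta]$ and $0<\eta\le1/2$. Small $\eta$ means that rerouting is cheap.

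Set $\kappa_m=1$, $[f_{\min},f_{\max}]=[1/2,2]$ and $\gamma_m=(2-\eta)/(4M)$. Let all $w_m$ be equal, and assume (A1).

### 6.2 Effect of the Visibility Graph

**Corollary 1.** *In this family, the lower and upper limits of $\sqrt\delta\,B^*(\delta)$ as $\delta\to0$ are both within absolute constant factors of*
$$\operatorname{tr}(I+\mathcal L/\eta)^{-1/2}.$$

*Proof.* Near $\lambda_m=1/2$, the priced cost of one cycle is $c_m=\min_F(1/F+\lambda_mF^2)=\frac32(2\lambda_m)^{1/3}$. For $\lambda_m=\frac12+\mu_m$, this equals $\frac32+\mu_m-\frac23\mu_m^2+O(|\mu_m|^3)$. Since $\mathbb E|u+Y|=\eta/2+u^2/(2\eta)$ for $|u|\le\eta$, we have, for small $\mu$,

$$\mathbb E\min\{(1+Y)c_i,(1-Y)c_j\}=\frac{2-\eta}4(c_i+c_j)-\frac{(c_i-c_j)^2}{4\eta(c_i+c_j)} .$$

Averaging over edges and arrivals gives (2) with $\lambda^*=\frac12\mathbf 1$ and

$$K=\frac1M\Big(\frac{2-\eta}3I+\frac{\mathcal L}{6\eta}\Big),\qquad s_m=\frac{\mathbb E(1-|Y|)^2}{2M}.$$

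Thus (A2) and (A3) hold, with $\rho=1/2$ and $n_{\max}=1$. Transitivity makes the diagonal of $K^{-1/2}$ constant. Now apply (8) and Theorems 1 and 2. ∎

The eigenvalues of $\mathcal L$ have order $k^2/M^2$ on a ring and $|k|^2/M$ on a square torus, where $k$ ranges over the centered Fourier indices. Summing gives Table 3.

**TABLE 3. Order of $B^*(\delta)$ as $\delta\to0$, for $M\ge\eta^{-1/2}$**

| Visibility graph | Least total backlog |
|---|---|
| Disjoint pairs | $M/\sqrt\delta$ |
| Ring | $M\sqrt{\eta/\delta}\,\log(1/\eta)$ |
| Square torus | $M\sqrt{\eta/\delta}$ |
| Complete graph | $M\sqrt{\eta/\delta}$ |

For comparison, the constant $\Gamma$ of [1] has order $M$ here, and the budget slack has order $1/M$. Theorems 1 and 2 of [1] therefore give $O(M^2/\delta)$ in every row.

## 7 Conclusion

Under (A1)–(A3), and when empty slots have positive probability, the backlog guarantee of [1] can be improved to order $\Psi/\sqrt\delta$ and no further. The constants are uniform in the network, although they have not been optimized. How small $\delta$ must be does depend on the network. The results concern long-run averages and make no claim about finite-horizon regret.

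## References

[1] X. Gao, J. Wang, X. Huang, Q. Leng, Z. Shao, and Y. Yang, "Energy-constrained online scheduling for satellite-terrestrial integrated networks," *IEEE Trans. Mobile Computing*.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Information Theory*, 2002.

[3] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Information Theory*, 2007.

[4] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Automatic Control*, 2011.

[5] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[6] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," in *Proc. ACM SIGMETRICS*, 2014.

[7] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Operations Research*, 2018.

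[8] N. Bansal and O. N. Feldheim, "The power of two choices in graphical allocation," in *Proc. ACM STOC*, 2022.

[9] O. Okechukwu, "Sharper bounds for graphical two-choice allocation," arXiv:2611.01369, 2026.

[10] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329.

[11] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

[12] L. Levine and Y. Peres, "Scaling limits for internal aggregation models with multiple sources," *J. d'Analyse Mathématique*, 2010.

[13] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *J. Mathematics and Mechanics*, 1965.

[14] Ouyang, Spector, and Stockdale, preprint on a dimension-free weak-type (1,1) bound for the vector Riesz transform, 2026. Cited from memory; no result from it is used.

## Appendix A: Proofs of the Lemmas

Throughout the appendices, $c,C>0$ may depend on the instance. They do not depend on $Q$, $t$, $\epsilon$ or $R$.

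**Proof of Lemma 1.** (i) The minimum in (1) splits over tasks. Each task contributes $\min_m\psi_m(\lambda_m)$, where every $\psi_m$ is nondecreasing. For $u'\ge u$ and $v'\ge v$,

$$\min(u',v',z)+\min(u,v,z)\ge\min(u',v,z)+\min(u,v',z).$$

So the mixed second differences of $g$ are nonnegative, and (2) gives $K_{ij}\le0$.

(ii) By dominated convergence, the right and left derivatives of $g$ in $\lambda_m$ at $\lambda^*$ are $\mathbb E\min e_m-\gamma_m$ and $\mathbb E\max e_m-\gamma_m$. Here the extrema range over the minimizing actions. Both derivatives vanish by (2), which proves the claim.

(iii) Every causal scheduler satisfies

$$\mathbb E[\ell(t)+\lambda^{*\top}(e(t)-\gamma)]\ge g^*. \tag{9}$$

Hence $\bar\ell\ge g^*$ when the budgets are met. By (ii), the fixed price $\lambda^*$ meets the budgets and attains $g^*$. ∎

**Proof of Lemma 2.** The objective in (3) is strictly convex. It tends to infinity both at the boundary of the cone and at infinity. So it has a unique minimizer, characterized by $G^{-1}K^{-1}G^{-1}=P$.

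A positive definite matrix with nonpositive off-diagonal entries can be written as $\beta(I-Z)$, where $\beta>0$, $Z$ is entrywise nonnegative, and $0\preceq Z\prec I$. The Neumann series shows that its inverse is entrywise nonnegative. The binomial series shows that its square root has nonpositive off-diagonal entries.

Now $P^{-1/2}AP^{-1/2}$ is the square root of $P^{-1/2}KP^{-1/2}$. Thus $A$ has the stated signs, and $G$ is entrywise nonnegative. Finally, $A\mathbf 1=PGK\mathbf 1\ge0$ by (A3). ∎

**Proof of Lemma 3.** Write $v=v(z)$.

(i) The optimality conditions say that $Av\ge z$, with equality on $\mathcal S(z)$. If $v_m=0$, then $(Av)_m\le0$ by the signs of $A$.

(ii) Let $u=v-v(z')$. Wherever $u_m>0$, we have $(Au)_m\le z_m-z'_m\le0$. Therefore $0\ge(u^+)^\top Au\ge(u^+)^\top Au^+$, and $u^+=0$.

(iii) We have $\mathbf 1^\top Av=(A\mathbf 1)^\top v\ge0$. The entries of $Av$ outside $\mathcal S$ are nonpositive, so removing them cannot lower the sum.

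(iv) Let $u=v(z+d)-v$. Expanding gives

$$\Phi(z+d)=\Phi(z)+v^\top d+u^\top(z-Av)+\big(u^\top d-\tfrac12u^\top Au\big).$$

The third term equals $v(z+d)^\top(z-Av)\le0$. Since $u$ is supported in $\mathcal S$, the last term is at most $\frac12d^\top G^{\mathcal S}d$. ∎

Define the *gap* of an action as the amount by which $\ell(a)+\lambda^{*\top}e(a)$ exceeds its minimum. Let $\omega_\xi(u)$ be the largest value of $|e(a)-e^*|$ among actions with gap at most $u$ in state $\xi$. Compactness, Lemma 1(ii) and bounded convergence give

$$\mathbb E\,\omega_\xi(u)\to0\qquad(u\downarrow0). \tag{10}$$

**Lemma 4.** *There is $u_0>0$ such that, for every $\mathcal S\subseteq\mathcal M$:*

(i) $\mathbb E[(e^*-\gamma)^\top(G-G^{\mathcal S})(e^*-\gamma)]\ge\rho\,(\Pi-p(\mathcal S))$.

(ii) *Every decision rule whose gap never exceeds $u_0$ satisfies* $\mathbb E[(e-\gamma)^\top G^{\mathcal S}(e-\gamma)]\le3n_{\max}\,p(\mathcal S)$.

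*Proof.* The quantity $d^\top G^{\mathcal S}d$ is the maximum of $2u^\top d-u^\top Au$ over $u$ supported in $\mathcal S$. Hence $0\preceq G^{\mathcal S}\preceq G$. As in Lemma 2, $G^{\mathcal S}$ is entrywise nonnegative. So is $I-AG^{\mathcal S}$, and therefore so is $H=G-G^{\mathcal S}=G(I-AG^{\mathcal S})$.

(i) The vector $e^*$ vanishes in empty slots. By Cauchy–Schwarz, $\gamma^\top H\gamma\le(1-\rho)\,\mathbb E[e^{*\top}He^*]$. The left side of (i) is therefore at least

$$\rho\,\mathbb E[e^{*\top}He^*]\ge\rho\sum_ms_mH_{mm}\ge\rho\sum_{m\notin\mathcal S}p_m .$$

(ii) By (10), choose $u_0$ so that all such rules have $\mathbb Ee_m^2\le2s_m$. An energy vector has at most $n_{\max}$ nonzero entries, so

$$e^\top G^{\mathcal S}e\le n_{\max}\sum_{m\in\mathcal S}G_{mm}e_m^2 .$$

The mean of the right side is at most $2n_{\max}p(\mathcal S)$. Applying the same inequality to $e^*$ and using Jensen's inequality gives $\gamma^\top G^{\mathcal S}\gamma\le n_{\max}p(\mathcal S)$. The cross term $-2e^\top G^{\mathcal S}\gamma$ is nonpositive. ∎

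## Appendix B: Proof of Theorem 1

Assume $\rho>0$. In this appendix, $\epsilon>0$ is a free small parameter. Define

$$\psi(x)=\tfrac12x^\top Gx-\Phi(x-p),\qquad \mathcal W(Q)=\lambda^{*\top}Q+\rho\,\psi(\epsilon Q).$$

Then $\nabla\psi(x)=Gy$, where $y=x-Av(x-p)$. Lemma 3(i) gives $\min(x,p)\le y\le p$. Hence, for small $\epsilon$, the function $\mathcal W$ is Lipschitz and nondecreasing on $\{Q\ge-\gamma\}$.

Fix a slot and condition on the past. Put $Q=Q(t)$, $x=\epsilon Q\ge0$ and $\Delta=e(a)-\gamma$. Since $0\le y\le p$, Lemma 3(iii) gives

$$\|y\|^2\le\mathbf 1^\top y\le|x|_1. \tag{11}$$

Let $\mathcal S=\mathcal S(x-p/2)$. Lemma 3(iii) also gives

$$p(\mathcal S)\le2|x|_1. \tag{12}$$

For small $\epsilon$, every action has $\epsilon\Delta\le p/2$. By Lemma 3(ii), $\mathcal S$ contains both $\mathcal S(x-p)$ and $\mathcal S(x+\epsilon\Delta-p)$. Put $\mu=\rho\epsilon Gy$. Since $Q(t+1)\ge Q+\Delta$, Lemma 3(iv) yields

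$$\ell(a)+\mathcal W(Q(t+1))-\mathcal W(Q)\ge\ell(a)+(\lambda^*+\mu)^\top\Delta+\frac{\rho\epsilon^2}2\Delta^\top(G-G^{\mathcal S})\Delta. \tag{13}$$

The right side differs from $\ell(a)+\lambda^{*\top}\Delta$ by at most $C\epsilon$. An action that minimizes it therefore has gap at most $2C\epsilon$. For that action, replacing $\Delta$ by $e^*-\gamma$ in the quadratic term changes its mean by $o(\epsilon^2)$, by (10). The other two terms have mean at least $g(\lambda^*+\mu)$.

By (2), (4) and Lemma 4(i), the conditional mean of the left side of (13) is thus, for every scheduler, at least

$$g^*-\frac{\rho^2\epsilon^2}2\|y\|^2+\frac{\rho^2\epsilon^2}2(\Pi-p(\mathcal S))-o(\epsilon^2).$$

By (11) and (12), this is at least

$$g^*+\frac{\rho^2\epsilon^2}2(\Pi-3\epsilon|Q|_1)-o(\epsilon^2).$$

The error term is uniform in $Q$, because $y$ is bounded.

Now take a scheduler with $\bar\ell\le g^*+\delta$ and $B<\infty$. Along some sequence $T\to\infty$, the mean $\mathbb E|Q(T)|_1$ stays bounded. Summing over $t<T$ along this sequence gives

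$$\delta\ge\frac{\rho^2\epsilon^2}2(\Pi-3\epsilon B)-o(\epsilon^2).$$

Choose $\epsilon^2=6\delta/(\rho^2\Pi)$. Then $\epsilon B\ge\frac29\Pi-o(1)$, uniformly over schedulers. Hence

$$\sqrt\delta\,B\ge\frac{2\rho}{9\sqrt6}\,\Pi^{3/2}-o(1).$$

Since $2/(9\sqrt6)>1/12$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Take $R$ large, and let $x=\epsilon Q-p/R$ with $Q\ge0$. For real $\tau$, write $v_\tau=v(\tau p-x)$ and $\mathcal S_\tau=\mathcal S(\tau p-x)$. These sets increase with $\tau$. Put $k_m=R[x_m/p_m-R]^+$ and

$$y=-A\nabla\varphi(x)=\int_{R^{-3}}^1Av_\tau\frac{d\tau}{\tau^3}-x-Ak .$$

OPS uses the price $\lambda^*+\mu$, where $\mu=-\theta\epsilon Gy$. In particular, $c\epsilon\|y\|\le|\mu|\le C\epsilon\|y\|$.

**Step 1: Small backlogs force a large gradient.** Fix $\sigma\le1$. Lemma 3(iii) gives

$$\sum_{m\in\mathcal S_\sigma}x_m\le\sigma\,p(\mathcal S_\sigma). \tag{14}$$

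Since $x\ge-p$, every $m\in\mathcal S_\sigma$ has $x_m\le2\Pi<Rp_m$. Thus $k$ vanishes on $\mathcal S_\sigma$, and $\mathbf 1_{\mathcal S_\sigma}^\top Ak\le0$.

For $\tau\ge\sigma$, Lemma 3(i) and (14) give $\mathbf 1_{\mathcal S_\sigma}^\top Av_\tau\ge(\tau-\sigma)p(\mathcal S_\sigma)$. For $\tau\le\sigma$, Lemma 3(iii) gives $\mathbf 1_{\mathcal S_\sigma}^\top Av_\tau\ge0$. Therefore

$$\mathbf 1_{\mathcal S_\sigma}^\top y\ge p(\mathcal S_\sigma)\Big(\int_{R^{-3}}^1[\tau-\sigma]^+\frac{d\tau}{\tau^3}-\sigma\Big). \tag{15}$$

For $R^{-3}\le\sigma\le1/4$, the bracket equals $(1-\sigma)^2/(2\sigma)-\sigma$, which is at least $1/(5\sigma)$. Define

$$J=\int_{R^{-3}}^{1/4}p(\mathcal S_\sigma)\frac{d\sigma}{\sigma^3},\qquad \zeta=\int_{R^{-3}}^{1/4}\mathbf 1_{\mathcal S_\sigma}\frac{d\sigma}{\sigma^2}.$$

Then $\zeta^\top y\ge J/5$. Because the sets are nested,

$$\sum_mp_m\zeta_m^2=2\int_{R^{-3}}^{1/4}\frac{p(\mathcal S_\sigma)}{\sigma^2}\int_\sigma^{1/4}\frac{d\tau}{\tau^2}\,d\sigma\le2J .$$

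Cauchy–Schwarz now gives the key estimate

$$J\le50\,\|y\|^2. \tag{16}$$

Next suppose $Q_m<\gamma_m$ for some $m$. Then $x_m\le-p_m/(2R)$. By Lemma 3(i), $m\in\mathcal S_\sigma$ for $\sigma=-1/(4R)$. Using this $\sigma$ in (15) gives $\|y\|\ge cR^5$. Hence

$$Q\not\ge\gamma\quad\Longrightarrow\quad|\mu|\ge cR. \tag{17}$$

**Step 2: Large backlogs force a large gradient.** Put $f_m=[x_m/p_m-1]^+$. By Lemma 3(i), $Av_\tau\le0$ on the supports of $f$ and $k$ for all $\tau\le1$. Both $f_m$ and $k_m$ are nonnegative, nondecreasing functions of $x_m/p_m$. So

$$f^\top Ak=\sum_m(A\mathbf 1)_mf_mk_m-\sum_{i<j}A_{ij}(f_i-f_j)(k_i-k_j)\ge0 .$$

It follows that $-f^\top y\ge f^\top x\ge\sum_mp_mf_m^2$. Similarly, $-k^\top y\ge k^\top Ak$. By Cauchy–Schwarz,

$$\sum_mp_mf_m^2\le\|y\|^2,\qquad|k|\le C\|y\|. \tag{18}$$

Since $\epsilon Q_m\le p_m(1+f_m+1/R)$, we also obtain

$$\epsilon|Q|_1\le\tfrac32\Pi+\sqrt\Pi\,\|y\|\le2\Pi+\tfrac12\|y\|^2. \tag{19}$$

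**Step 3: One-slot expansion.** Let $\mathcal W(Q)=\lambda^{*\top}Q+\theta\varphi(\epsilon Q-p/R)$. With $Q=Q(t)$, write $Q(t+1)=Q+\Delta+U$, where $\Delta=e-\gamma$ and $U=[\gamma-Q]^+$.

For $\tau\ge R^{-3}$ we have $-\epsilon\Delta\le\tau p$. So Lemma 3(iv) applies to $\Phi(\tau p-x-\epsilon\Delta)$ with the set $\mathcal S_{2\tau}$. This gives

$$\mathcal W(Q+\Delta)-\mathcal W(Q)\le(\lambda^*+\mu)^\top\Delta+\tfrac12\theta\epsilon^2\Delta^\top\mathcal H\Delta, \tag{20}$$

$$\mathcal H=\int_{R^{-3}}^1G^{\mathcal S_{2\tau}}\frac{d\tau}{\tau^3}+G+\chi RP^{-1}.$$

Here $\chi=1$ if some $x_m>(R-1)p_m$, and $\chi=0$ otherwise.

Now consider adding $U\ne0$. The first term of (6) cannot increase. The third is unchanged, since $U$ affects only nearly empty queues. So $\mathcal W$ increases by at most $C(1+\epsilon|x|)$. Also, $|x|\le C(R+|k|/R)$. By (17) and (18),

$$\mathcal W(Q+\Delta+U)-\mathcal W(Q+\Delta)\le C|\mu|/R. \tag{21}$$

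This holds trivially when $U=0$.

**Step 4: Drift inequality.** I claim that, for every $Q\ge0$,

$$\mathbb E[\ell+\mathcal W(Q(t+1))-\mathcal W(Q)\mid Q(t)=Q]\le g^*+\frac{\theta^2\epsilon^2}{20}(5\Pi-2\epsilon|Q|_1). \tag{22}$$

By the choice of action, $\ell+(\lambda^*+\mu)^\top\Delta$ has conditional mean $g(\lambda^*+\mu)$. Fix $r>0$, independent of $R$, such that two properties hold whenever $|\mu|\le r$:

- $g(\lambda^*+\mu)\le g^*-\frac25\mu^\top K\mu$;
- minimizers at price $\lambda^*+\mu$ have gap at most $u_0/2$.

*Case 1: $|\mu|\le r$.* By (17), $U=0$. Substituting $\sigma=2\tau$ gives

$$\int_{R^{-3}}^1p(\mathcal S_{2\tau})\frac{d\tau}{\tau^3}\le4J+32\Pi .$$

If $\chi=1$, then (18) gives $\|y\|^2\ge cR^2$. Hence $\chi R\,\Delta^\top P^{-1}\Delta\le\|y\|^2$ for large $R$. Lemma 4(ii) and (16) now give

$$\mathbb E[\Delta^\top\mathcal H\Delta]\le3n_{\max}(4J+33\Pi)+\|y\|^2\le n_{\max}(601\|y\|^2+99\Pi).$$

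Recall that $\theta=1000\,n_{\max}$. By (4) and (20), the left side of (22) is at most

$$g^*+\theta^2\epsilon^2\Big(-\frac25\|y\|^2+\frac{601\|y\|^2+99\Pi}{2000}\Big)\le g^*+\frac{\theta^2\epsilon^2}{20}(\Pi-\|y\|^2).$$

Inequality (19) completes this case.

*Case 2: $|\mu|>r$.* Concavity gives $g(\lambda^*+\mu)\le g^*-c|\mu|$. The quadratic term in (20) is at most $C\epsilon^2R^6=CR^{-2}$. The term (21) is at most $C|\mu|/R$. By (19), $\epsilon^3|Q|_1\le C(\epsilon^2+\epsilon|\mu|)$. For large $R$, the term $-c|\mu|$ absorbs all three, uniformly over $|\mu|>r$. This proves (22).

**Step 5: Summation.** Since $\mathcal W\ge0$, summing (22) gives the latency bound in (7).

Next, $Q(t+1)-Q(t)\ge e(t)-\gamma$. Combining (22) with (9), and writing $x(t)=\epsilon Q(t)-p/R$, gives

$$\theta\,\mathbb E[\varphi(x(t+1))-\varphi(x(t))]\le\frac{\theta^2\epsilon^2}{20}\big(5\Pi-2\epsilon\,\mathbb E|Q(t)|_1\big).$$

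Since $\varphi\ge0$, summing gives the backlog bound in (7).

Finally, for small $\delta$ choose $R$ so that $\delta=\theta^2\epsilon^2\Pi/4$. Then $\sqrt\delta\,B\le\frac54\theta\,\Pi^{3/2}=1250\,n_{\max}\Psi$. ∎

## Appendix D: Proof of Theorem 3

Fix $R\ge R_0$. In this appendix constants may also depend on $R$. Each $o(1)$ denotes a deterministic sequence that tends to zero as $t\to\infty$.

**Step 1: The estimates converge.** Since $\mathbb Ee_m^*=\gamma_m>0$, each GS is accessible in a nonempty slot with positive probability. Exploration is independent of the latencies. By Chernoff's and Hoeffding's inequalities, the following hold outside an event of probability $O(t^{-2})$ that is determined by the past.

- Each GS has at least $c\sqrt t$ samples, and $|\hat w-w|\le t^{-1/5}$.
- $|\hat g-g|\le Ct^{-1/5}$ on the ball of radius $2+\log t$. This follows from a union bound over a $t^{-1/5}$-net, because the integrand of (1) is Lipschitz in $(w,\lambda)$.
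- The empirical means of $(e_m^*)^2$ and of $\omega_\xi(t^{-1/20})$ are within $t^{-1/5}$ of their expectations.

When these hold, (2) and concavity give $|\hat\lambda-\lambda^*|\le Ct^{-1/10}$. All points used in $\hat K$ then lie within $Cb$ of $\lambda^*$. So (2) gives

$$\hat K=K+o(1)+O(t^{-1/5}/b^2)=K+o(1).$$

Minimizers for $(\hat w,\hat\lambda)$ have gap at most $Ct^{-1/10}$, which is below $t^{-1/20}$ for large $t$. Hence (10) gives $\hat s=s+o(1)$.

**Step 2: The prices converge.** The unique minimizer of (3) depends continuously on $(K,s)$. Let $v$ and $\hat v$ solve (5) for $(A,z)$ and $(\hat A,\hat z)$. Adding their optimality conditions gives

$$(v-\hat v)^\top\hat A(v-\hat v)\le\big(z-\hat z+(\hat A-A)v\big)^\top(v-\hat v).$$

Since $|v|\le C|z|$, the estimated price differs from $\nu$ by at most $o(1)(1+|Q|_1)$.

**Step 3: The drift inequality persists.** Consider a non-exploration slot in which the bounds of Step 1 hold. The chosen action minimizes $\ell+\nu^\top e$ up to an error $o(1)(1+|Q|_1)$.

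The proof of (22) used only one other property of the action: in Case 1, its gap is at most $u_0$. In that case (19) bounds $Q$, so the gap is at most $u_0/2+o(1)$. Thus, for large $t$, inequality (22) holds in such slots with the extra term $o(1)(1+|Q|_1)$.

In any other slot, (22) holds with the extra term $C(1+|Q|_1)$. Exploration has probability $t^{-1/2}$, independently of $Q(t)$. The bounds of Step 1 fail with probability $O(t^{-2})$, and $|Q(t)|_1\le Ct$ always.

Taking expectations, (22) therefore holds with the extra term $o(1)(1+\mathbb E|Q(t)|_1)$. For any $\alpha>0$ and all large $t$, this term is absorbed by replacing $5$ with $5+\alpha$ and $2$ with $2-\alpha$ in (22). Summing as in Step 5 of Appendix C and letting $\alpha\to0$ gives (7). ∎
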